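\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\,\triangle\,}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{On attaining oracle power in two-sample testing\\ with arbitrarily missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sample tests that control the Type I error in finite samples under every missingness mechanism, including mechanisms that depend on all $N$ values at once. Power is evaluated at alternatives with independent missingness, and is compared with the asymptotic power of an oracle that knows the alternative. Let $p$ and $q$ be the sub-densities of the observed values, and suppose that the sets $\{p>q\}$ form a Vapnik--Chervonenkis class and have mass bounded away from $0$ and $1$. We show that one test matches the oracle over a whole family of alternatives if $\max(p,q)$, known to accuracy $O(N^{-1/2})$, determines $\{p>q\}$. No test does so if two regular alternatives have different sets but normalised maxima within $o(N^{-1/2})$ in $L^1$. This gives a sharp threshold. For univariate sub-densities of H\"older smoothness $\beta\in(1,2]$ that cross a bounded number of times, in a known order and with slopes differing by at least $\kappa$, oracle power is attainable if $\kappa\gg N^{-(\beta-1)/(2\beta+2)}$ and unattainable if $\kappa\ll N^{-(\beta-1)/(2\beta+2)}$. Ranks are not enough: on suitable smooth families the guaranteed power of every valid rank test is close to its level, while that of our test is close to one.
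\end{abstract}

\section{Introduction}

Participants leave a clinical trial for reasons that may involve their own outcomes, the outcomes of others, and decisions of investigators who have seen the data. Zeng, Adams and Bodenham (2024a) proposed a two-sample test that needs no account of these reasons: it rejects when the Wilcoxon--Mann--Whitney test rejects for every completion of the data. The cost is in power, and their test cannot reject at all once $30\%$ of each sample is missing. It is natural to ask how much power a test with this guarantee can have, and whether a single test can be best against all alternatives of interest.

Against one known alternative, the asymptotically best test is simple. It compares the two samples on the set where the observed values of the first are denser than those of the second. In practice this set is unknown, and estimating it is not enough. A mechanism that sees all the data can find a set on which the complete samples happen to differ, and then delete values so that this set appears to be the right one. One therefore expects to pay for a search over sets, as in a Kolmogorov--Smirnov test, however clearly the data point to one of them.

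In this work we show that the payment can often be avoided entirely, and we identify when. A mechanism can remove values but cannot add them. If the observed values have sub-densities $p$ and $q$, a common null density must therefore lie above $\max(p,q)$, and at the edge of detectability it must equal $\max(p,q)$. The null density is fixed before the data are drawn, so the mechanism can choose only among alternatives that share the same maximum. When $p$ and $q$ are smooth and cross at an angle, their maximum has a kink at each crossing, and no choice of crossing points remains.

Theorems~\ref{thm:upper} and~\ref{thm:lower} turn this observation into a sufficient condition and a necessary condition for matching the oracle. The two coincide for the compact families of Corollary~\ref{cor:iff}. For H\"older classes with a bounded number of crossings in a known order, Theorem~\ref{thm:smooth} finds the exact order of the smallest kink that a mechanism cannot cheaply forge. For bounded second derivatives it is $N^{-1/6}$, far above the sampling error $N^{-1/2}$. Kinks are invisible in the ranks, and Proposition~\ref{prop:rank} shows that rank tests can lose almost all of the available power. This contrasts with complete data, where adaptive rank tests are efficient against shifts (H\'ajek, 1962).

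Validity is exact throughout and needs no smoothness. The statements about power are asymptotic, and concern alternatives under which values go missing independently. We do not give a fast algorithm for the proposed test.

The closest earlier work is the following. Worst-case analysis of missing outcomes is developed by Horowitz and Manski (2000), and a kernel test is given by Zeng, Adams and Bodenham (2024b). \'Alvarez-Esteban et al.\ (2012) study when two distributions can be trimmed to a common one, which corresponds to our detection boundary. Optimal robust tests for specified alternatives are due to Huber (1965) and Huber and Strassen (1973), with two-sample versions by Rieder (1981) and Lambert (1985). Epstein, Kaido and Seo (2016) and Kaido and Zhang (2019) allow arbitrarily dependent selection, as we do. The latter obtain tests with the best guaranteed power against a given parameter value or along a directed path. Adaptation to an unknown alternative or mechanism is studied by Andrews and Soares (2010) and Ma et al.\ (2026) for independent data, and by Saha and Ramdas (2026) for sequential tests that learn from past observations. Those devices do not address a mechanism that sees the whole sample. Canonne et al.\ (2023) show that contamination of this kind can change testing rates.

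Our test uses a confidence set for the null distribution, as in Berger and Boos (1994), and lets the common distribution select the statistic, as in Hogg, Fisher and Randles (1975). What we believe to be new is the criterion in terms of $\max(p,q)$ and the threshold that follows from it.

Section~\ref{sec:main} contains the main results and Section~\ref{sec:num} some numerical values. Section~\ref{sec:add} treats rank tests, multivariate data and alternatives outside the chosen family. Proofs are in the Supplementary Material.

\section{Background}

\subsection{Tests that are valid for every mechanism}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples from distributions $F$ and $G$ on $\R^d$. Put $N=n+m$ and $\nu=(nm/N)^{1/2}$. Limits are taken as $N\to\infty$ with $n/N\to\lambda\in(0,1)$, so $\nu$ has order $N^{1/2}$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

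A \emph{mechanism} is any Markov kernel from the complete data to subsets of the $N$ indices. We see this subset, which marks the missing values, and all the other values. A test $\psi$ is a measurable function of what we see, with values in $[0,1]$. It is \emph{valid} if its expectation is at most $\alpha$ for every common distribution $F=G=\mu$ and every mechanism.

Let $\psi^{\uparrow}$ be the function of the complete data obtained by maximising $\psi$ over all $2^N$ missingness patterns. Then $\psi\le\psi^{\uparrow}$, and some mechanism gives equality. Hence $\psi$ is valid if and only if $E_\mu\psi^{\uparrow}\le\alpha$ for every $\mu$.

Write $\hat F$ and $\hat G$ for the empirical measures of the complete samples. Let $\hat P(B)$ be the number of observed $X_i$ in $B$ divided by $n$, and define $\hat Q(B)$ from the $Y_j$ and $m$ in the same way. For every mechanism $\hat P\le\hat F$ and $\hat Q\le\hat G$, so
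\begin{equation}\label{eq:T}
T(B)=\hat P(B)+\hat Q(B^c)-1\le\hat F(B)-\hat G(B).
\end{equation}

\subsection{Alternatives and their envelopes}

Power is computed when $F$ and $G$ have Lebesgue densities $f$ and $g$ and the mechanism is \emph{independent}. This means that, given the data, values are observed independently with probabilities $\pi_X(X_i)$ and $\pi_Y(Y_j)$. These functions are arbitrary, so the data may be missing not at random. The law of what we see depends only on the \emph{pair} $\theta=(p,q)=(\pi_Xf,\pi_Yg)$. Any two nonnegative functions with integrals at most one form a pair. Define
\[
h=\max(p,q),\quad A=\{p>q\},\quad e=\int h-1,\quad u=\int_Ap,\quad \sigma^2=u(1-u),\quad \tau=\nu e/\sigma .
\]
We call $h$ the \emph{envelope} and $A$ the \emph{dominance set}. The measures with densities $p,q,h$ are $P,Q,H$, and a subscript $\theta$ is added when needed.

If $e\le0$, some probability density lies above $h$. The same observed law then arises with $F=G$, and no valid test has power above $\alpha$. All families below therefore consist of pairs with $e\ge0$ and $0<u<1$. A pair with $e=0$ is \emph{critical}. The statistic $T(A)$ has mean $e$, and when $e$ is small its standard deviation is close to $\sigma/\nu$. Thus $\tau$ is a signal-to-noise ratio.

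\section{Main results}\label{sec:main}

\subsection{The power of the oracle}

\begin{definition}
A sequence of pairs $\theta_N$ is \emph{regular} if $u\to u_0\in(0,1)$, $\tau\to\tau_0\in(0,\infty)$, and $H\{|p-q|\le Kh/\nu\}\to0$ for every $K>0$.
\end{definition}

The last requirement says that $p$ and $q$ are rarely tied on the scale of the sampling error. It holds whenever $\theta_N$ converges in $L^1$ to a pair with $p\ne q$ almost everywhere.

\begin{proposition}\label{prop:oracle}
If $\theta_N$ is regular and the tests $\psi_N$ are valid, then
\[
\limsup E_{\theta_N}\psi_N\le\Phi(\tau_0-z).
\]
The same bound holds if $\psi_N$ is only required to have level $\alpha$ under independent mechanisms.
\end{proposition}

\begin{definition}
Tests $\psi_N$ have \emph{oracle power} on families $\Theta_N$ if
\[
\liminf_{N\to\infty}\ \inf_{\theta\in\Theta_N}\{E_\theta\psi_N-\Phi(\tau_\theta-z)\}\ge0 .
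\]
\end{definition}

Along every regular sequence in $\Theta_N$, a valid test with oracle power is asymptotically most powerful. It even matches tests that know the alternative and assume that the mechanism is independent.

\subsection{A test with oracle power}\label{sec:test}

For a signed measure $M$, let $\|M\|$ be the supremum of $|M(R)|$ over the orthants $R=(-\infty,x]$ with $x\in\mathbb{Q}^d$. The modulus
\[
\omega_N(t)=\sup\{H_\theta(A_\theta\sd A_{\theta'}):\ \theta,\theta'\in\Theta_N,\ e_\theta\le t,\ e_{\theta'}\le t,\ \|H_\theta-H_{\theta'}\|\le t\},
\]
with $\sup\emptyset=0$, measures how well the envelope determines the dominance set.

\begin{condition}\label{c:vc}
There are $c>0$ and a Vapnik--Chervonenkis (VC) class $\mathcal A$, neither depending on $N$, such that $c\le u_\theta\le1-c$ and $A_\theta\in\mathcal A$ for all $\theta\in\Theta_N$.
\end{condition}

\begin{condition}\label{c:mod}
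For every $K>0$, $\omega_N(K/\nu)\to0$.
\end{condition}

Under Condition~\ref{c:mod}, a diagonal argument gives $\varepsilon=\varepsilon_N\to0$ with $\nu\varepsilon\to\infty$ and $\omega_N(8\varepsilon)\to0$. To ensure measurability, fix a countable subfamily $\Theta_N^0\subset\Theta_N$ that is dense for the distance
\[
\|p_\theta-p_{\theta'}\|_1+\|q_\theta-q_{\theta'}\|_1+\int_{A_\theta\sd A_{\theta'}}\exp(-|x|^2)\,dx .
\]
Let $\cD_j$ be the class of Boolean combinations of at most $j$ sets, each of which is a rational orthant or the dominance set of a member of $\Theta_N^0$. Say that $\theta$ \emph{fits} the data if
\[
|\hat P(D)-P_\theta(D)|\le\varepsilon\quad\text{and}\quad|\hat Q(D)-Q_\theta(D)|\le\varepsilon\qquad\text{for all }D\in\cD_3 .
\]
The proposed test rejects when
\begin{equation}\label{eq:test}
\text{some }\theta\in\Theta_N^0\text{ fits the data and satisfies }\ \nu T(A_\theta)>\sigma_\theta z+\gamma .
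\end{equation}
Take $\gamma=\gamma_N$ to be the smallest nonnegative number for which this test is valid. It exists because the test never rejects when $\gamma=\nu$, and validity passes to decreasing limits of $\gamma$ by monotone convergence. Thus $\gamma_N$ is the whole correction for having searched over $\Theta_N$.

\begin{theorem}\label{thm:upper}
Under Conditions~\ref{c:vc} and~\ref{c:mod}, $\gamma_N\to0$. The test \eqref{eq:test} is valid for every $N$ and has oracle power on $\Theta_N$.
\end{theorem}

Taking $\Theta_N=\{\theta_N\}$ shows that the bound in Proposition~\ref{prop:oracle} is sharp.

\subsection{When oracle power cannot be attained}

Write $\bar h=h/(1+e)$ for the normalised envelope, and put
\[
\Lambda(\tau)=\tfrac12\big[\exp\{\tau^2/(4\lambda(1-\lambda))\}-1\big]^{1/2}.
\]

\begin{theorem}\label{thm:lower}
Let $\theta_N^1,\dots,\theta_N^r$ be regular sequences with $\nu\|\bar h^j-\bar h^1\|_1\to0$ for each $j$, and let the tests $\psi_N$ be valid.
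\begin{enumerate}
\item[(i)] If $\liminf H^1(A^1\sd A^2)>0$, then
$\limsup\min_{j=1,2}\{E_{\theta^j_N}\psi_N-\Phi(\tau_0^j-z)\}<0$.
\item[(ii)] If $u_0^j=1/2$ and $\tau_0^j=\tau_0$ for all $j$, and $H^1(A^j\cap A^l)\to1/4$ for all $j\ne l$, then
$\limsup\min_jE_{\theta^j_N}\psi_N\le\alpha+\Lambda(\tau_0)r^{-1/2}$.
\end{enumerate}
\end{theorem}

For compact families the two theorems meet.

\begin{corollary}\label{cor:iff}
Let $\Theta$ be a family that is compact in $L^1\times L^1$, whose members satisfy $p\ne q$ almost everywhere, and whose dominance sets form a VC class. Consider the statements:
\begin{enumerate}
\item[(a)] critical pairs in $\Theta$ with the same envelope have the same dominance set, up to null sets;
\item[(b)] some sequence of valid tests has oracle power on $\Theta$.
\end{enumerate}
Then (a) implies (b). If $(1+t)\theta\in\Theta$ for each critical $\theta\in\Theta$ and all sufficiently small $t>0$, then (a) and (b) are equivalent.
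\end{corollary}

The last hypothesis says that the family allows slightly more of the data to be observed.

\subsection{A sharp threshold for smooth densities}

Let $d=1$, and fix $\beta\in(1,2]$, $L\ge1$, an integer $J\ge1$ and $c\in(0,1/4]$. For a differentiable function $v$, put
\[
\|v\|_{(\beta)}=\max\Big\{\sup|v|,\ \sup|v'|,\ \sup_{x\ne y}\frac{|v'(x)-v'(y)|}{|x-y|^{\beta-1}}\Big\}.
\]
For $\kappa>0$, let $\cS(\kappa)$ be the family of all pairs with $e\ge0$ and $c\le u\le1-c$ such that
\begin{itemize}
\item $\|p\|_{(\beta)}\le L$ and $\|q\|_{(\beta)}\le L$;
\item $p-q$ has at most $J$ zeros, and $|p'-q'|\ge\kappa$ at each of them;
\item $p(x)>q(x)$ for all sufficiently negative $x$.
\end{itemize}
The last requirement fixes the order of the crossings and makes the problem one-sided.

\begin{theorem}\label{thm:smooth}
Let $\kappa_N>0$ and $\kappa_N^*=N^{-(\beta-1)/(2\beta+2)}$.
\begin{enumerate}
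\item[(i)] If $\kappa_N/\kappa_N^*\to\infty$, the test \eqref{eq:test} with $\Theta_N=\cS(\kappa_N)$ is valid and has oracle power on $\cS(\kappa_N)$.
\item[(ii)] If $\kappa_N/\kappa_N^*\to0$, no valid tests have oracle power on $\cS(\kappa_N)$. For all valid tests $\psi_N$ and all $\tau_0>0$, the quantity
\begin{equation}\label{eq:guar}
\limsup_{N\to\infty}\ \inf\{E_\theta\psi_N:\ \theta\in\cS(\kappa_N),\ \tau_\theta=\tau_0\}
\end{equation}
is strictly less than $\Phi(\tau_0-z)$ and is at most $\alpha+\Lambda(\tau_0)J^{-1/2}$.
\end{enumerate}
\end{theorem}

Above the threshold the number of crossings costs nothing. Below it, the guaranteed power approaches $\alpha$ as $J$ grows. The exponent has a simple origin. A kink of size $\kappa$ can be rounded off, within the H\"older ball, over a width $b\asymp\kappa^{1/(\beta-1)}$. This changes the envelope by a mass of order $\kappa b^2$, which is negligible precisely when it is $o(N^{-1/2})$. We do not treat the case $\kappa_N\asymp\kappa_N^*$.

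When $\kappa$ is fixed, the constants need not be known.

\begin{corollary}\label{cor:all}
There is one sequence of valid tests that has oracle power on $\cS(\kappa)$ for every fixed choice of $\beta,L,J,c$ and $\kappa$.
\end{corollary}

\begin{remark}
Neither differentiability nor crossing at an angle can be dropped. For $t\in\R$, let
\[
p(x)=(1+1/\nu)\phi(x)\exp\{-\rho(x-t)\},\qquad q(x)=(1+1/\nu)\phi(x)\exp\{-\rho(t-x)\},
\]
where $\rho$ vanishes on $(-\infty,0]$ and is positive elsewhere. For large $N$ these are regular pairs with $\bar h=\phi$ and $A=(-\infty,t)$, so Theorem~\ref{thm:lower}(i) applies to any two values of $t$. With $\rho(x)=x$ for $x>0$ they are Lipschitz and cross at an angle. With $\rho(x)=\exp(-1/x)$ they are infinitely differentiable and cross tangentially. In both cases the data identify which value of $t$ holds, with probability tending to one, and this does not help.
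\end{remark}

\begin{remark}
The pairs $(p,q)$ and $(q,p)$ share an envelope, so by Theorem~\ref{thm:lower}(i) an unknown order of the crossings has a cost. Running the proposed test at level $\alpha/2$ for each order gives a valid two-sided test, with $\Phi^{-1}(1-\alpha/2)$ in place of $z$ in its power guarantee.
\end{remark}

\section{Numerical examples}\label{sec:num}

The values in this section come from limiting formulae, not simulation. Let $F=\mathrm N(0,1)$ and $G=\mathrm N(\Delta,1)$ with $\Delta>0$, and let each value be missing completely at random with probability $s$. Then $e=2(1-s)\Phi(\Delta/2)-1$. The test of Corollary~\ref{cor:all} is consistent exactly when $e>0$, which is the most any valid test can achieve. By Section 5.1 of Zeng, Adams and Bodenham (2024a), the power of their test tends to one or zero according as $(1-s)^2\Phi(\Delta/\surd2)$ is above or below $1/2$. Table~\ref{tab:limits} compares the two limits.

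\begin{table}[ht]
\centering
\caption{Missing proportion below which each test is consistent.}\label{tab:limits}
\medskip
\begin{tabular}{lccccc}
$\Delta$ & $0.5$ & $1$ & $2$ & $3$ & $\to\infty$\\\hline
Wilcoxon--Mann--Whitney, all completions & 0.115 & 0.189 & 0.263 & 0.287 & 0.293\\
Proposed test & 0.165 & 0.277 & 0.406 & 0.464 & 0.500\\\hline
\end{tabular}
\end{table}

Oracle power is a finer property than reaching the second row. Let $s$ approach the value in that row so that $\tau\to\tau_0$. The one-sided Smirnov test applied to all completions uses $\nu\sup_tT\{(-\infty,t]\}$, with limiting critical value $\{\log(1/\alpha)/2\}^{1/2}$. The mean of $T\{(-\infty,t]\}$ has a well-separated maximum at $t=\Delta/2$, so this statistic equals $\nu T(A)+o_p(1)$. At $\alpha=0.05$ its limiting power is therefore $\Phi(\tau_0-2.448)$, against $\Phi(\tau_0-1.645)$ for the proposed test. For $\tau_0=2.5$ these are $0.52$ and $0.80$.

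In this model the slopes at the crossing differ by $(1-s)\Delta\phi(\Delta/2)$. As $\Delta\to0$, this is asymptotically equal to the critical value of $s$. One may therefore think of $\kappa$ in Theorem~\ref{thm:smooth} as the proportion of missing data.

\section{Additional results}\label{sec:add}

\subsection{Rank tests}

For $d=1$, a \emph{rank test} depends only on the missingness pattern and the ordering of the observed values. A monotone transformation makes any envelope flat, so for a rank test all normalised envelopes are the same.

\begin{proposition}\label{prop:rank}
Let $\psi_N$ be valid rank tests.
\begin{enumerate}
\item[(i)] The conclusion of Theorem~\ref{thm:lower}(i) holds for any two regular sequences whose dominance sets are left half-lines and for which $u_0^1\ne u_0^2$, whatever their envelopes.
\item[(ii)] Let $\beta=2$ and $c=1/4$. For each $J$ there are $L$ and $\kappa>0$, depending only on $J$, such that \eqref{eq:guar} with $\kappa_N=\kappa$ is at most $\alpha+\Lambda(\tau_0)J^{-1/2}$ for every $\tau_0>0$.
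\end{enumerate}
\end{proposition}

On the family in (ii), the proposed test guarantees limiting power $\Phi(\tau_0-z)$. Choosing first $\tau_0$ and then $J$ large makes this as close to one, and the guarantee of every rank test as close to $\alpha$, as we please.

\subsection{Multivariate data}

Suppose that $(p,q)$ and $(\tilde p,\tilde q)$ are real-analytic pairs on $\R^d$ with the same envelope, and that $p-q$ takes both signs. The product $(p-\tilde p)(p-\tilde q)$ vanishes on the open set $\{p>q\}$, so one of its factors vanishes identically. The same argument applies to $q$. Hence $\{p,q\}=\{\tilde p,\tilde q\}$, and statement (a) of Corollary~\ref{cor:iff} can fail only through an exchange of the two samples.

\begin{example}
Let $F$ and $G$ be multivariate normal, and let $\pi_X,\pi_Y\in(0,1)$ be constants. Let all the parameters range over a compact set on which the covariances are nonsingular and the first coordinate of the mean is larger under $G$. Retain the pairs with $e\ge0$. The dominance sets are positivity sets of quadratics, so they form a VC class, and the condition on the means rules out an exchange. By Corollary~\ref{cor:iff}, one sequence of valid tests has oracle power on this family. Its limiting critical value is $z$ in every fixed dimension, and it remains valid for non-normal data.
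\end{example}

\subsection{Alternatives outside the family}

The test \eqref{eq:test} rejects only when some member of the family fits. It can be enlarged without losing oracle power. In particular, it spends its level only at null distributions close to a kinked density, so another test can be used at smooth null distributions.

\begin{proposition}\label{prop:safe}
In the setting of Theorem~\ref{thm:smooth}(i), let $\psi_N^\circ$ be any valid tests. There are valid tests $\psi_N$ with oracle power on $\cS(\kappa_N)$ such that
\begin{enumerate}
\item[(i)] $E_\theta\psi_N\to1$ for every fixed pair with $e>0$, smooth or not;
\item[(ii)] $E_{\theta_N}\psi_N\ge E_{\theta_N}\psi_N^\circ-o(1)$ whenever $\|p_N-v\|_1+\|q_N-v\|_1=O(1/\nu)$ for a probability density $v$ with $\|v\|_{(\beta)}\le L$.
\end{enumerate}
\end{proposition}

For example, $\psi_N^\circ$ may be the exact Wilcoxon--Mann--Whitney test applied to all completions. Part (ii) then preserves its power against local alternatives near a smooth density, with $O(N^{1/2})$ missing values.

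\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\textbf{\LARGE Supplementary Material}\end{center}

\section{Proofs for Section 3.1}

We often omit the subscript $N$. For a regular sequence, put $\sigma_0^2=u_0(1-u_0)$ and $\delta=\tau_0\sigma_0=\lim\nu e$. The first lemma completes $p$ and $q$ to two nearly equal densities. The construction is a form of Huber's (1965) censoring of a likelihood ratio.

\begin{lemma}\label{lem:complete}
Let $\theta_N$ be regular, let $h^*\ge h$ satisfy $\nu\int(h^*-h)\to0$, and put $k=h^*/\int h^*$. For large $N$ there are probability densities $f\ge p$ and $g\ge q$, vanishing where $k$ does, such that $\nu(f/k-1)$ and $\nu(g/k-1)$ are uniformly bounded and
\begin{equation}\label{eq:scores}
\Big\|\nu\Big(\frac fk-1\Big)-\delta\,\frac{\ind_A-u_0}{1-u_0}\Big\|_{L^2(k)}\to0,\qquad
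\Big\|\nu\Big(\frac gk-1\Big)+\delta\,\frac{\ind_A-u_0}{u_0}\Big\|_{L^2(k)}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=p/h$ and $b=q/h$, with $a=b=1$ where $h=0$. Let $e^*=\int h^*-1$, so $\nu e^*\to\delta$. By regularity, the set $\{\nu|a-b|\le K\}$ has $h^*$-mass tending to zero for each $K$. Also $1-a=|a-b|\ind_{A^c}$ and $\int_{A^c}h^*\to1-u_0$. Hence the continuous nondecreasing function
\[
I_N(t)=\int h^*\min\{\nu(1-a),t\}
\]
converges to $t(1-u_0)$ for each $t\ge0$. So for large $N$ there is $t_N$ with $I_N(t_N)=\nu e^*$, and $t_N\to\delta/(1-u_0)$.

Put $f=h^*\max(a,1-t_N/\nu)$. Then $f\ge p$ and $\int f=1+e^*-I_N(t_N)/\nu=1$. Moreover,
\[
\nu(f/k-1)=\nu e^*-(1+e^*)\min\{\nu(1-a),t_N\}.
\]
This is uniformly bounded. Outside a set of vanishing $k$-mass it equals $\delta-\delta\ind_{A^c}/(1-u_0)+o(1)$, which gives the first part of \eqref{eq:scores}. The density $g$ is built in the same way from $1-b=|a-b|\ind_A$.
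\end{proof}

The next lemma is the asymptotic Neyman--Pearson lemma together with its uniqueness statement; compare Choi, Hall and Schick (1996). Below, $E_{f,g}$ refers to complete samples from $f$ and $g$, and $E_k=E_{k,k}$.

\begin{lemma}\label{lem:np}
In the setting of Lemma~\ref{lem:complete}, let $\chi_N$ be tests of the complete data with level $\alpha$ under every common distribution. Put $S=\nu\{\hat F(A)-\hat G(A)\}/\sigma_0$. Then $\limsup E_{f,g}\chi_N\le\Phi(\tau_0-z)$. Along any subsequence on which $E_{f,g}\chi_N\to\Phi(\tau_0-z)$, we have $E_k|\chi_N-\ind\{S>z\}|\to0$.
\end{lemma}

\begin{proof}
Let $k_0=(nf+mg)/N$ and $\xi=\nu(f-g)/k_0$. Then $f/k_0=1+\nu\xi/n$ and $g/k_0=1-\nu\xi/m$. By Lemma~\ref{lem:complete}, $k_0/k=1+O(1/\nu)$ uniformly, $\xi$ is uniformly bounded, and $\xi-\delta(\ind_A-u_0)/\sigma_0^2\to0$ in $L^2(k_0)$.

Work under the common density $k_0$, and let $Z$ be the likelihood ratio of $(f,g)$. Since $\nu^2(1/n+1/m)=1$, the variance of $\nu(\hat Fv-\hat Gv)$ is $\mathrm{var}_{k_0}(v)$ for every bounded function $v$. A Taylor expansion therefore gives
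\[
\log Z=\nu(\hat F\xi-\hat G\xi)-\frac{\nu^2}{2}\Big(\frac{\hat F\xi^2}{n}+\frac{\hat G\xi^2}{m}\Big)+O(1/\nu)=\tau_0S-\frac{\tau_0^2}{2}+o_p(1),
\]
and $S$ is asymptotically standard normal. Both $Z$ and its limit in law have mean one, so $Z$ is uniformly integrable.

Put $\chi^*=\ind\{S>z\}$ and $\ell=\exp(\tau_0z-\tau_0^2/2)$. Then $E_{k_0}\chi^*\to\alpha$ and $E_{k_0}\chi^*Z\to\Phi(\tau_0-z)$. Also $\chi^*=\ind\{Z>\ell\}$ with probability tending to one. Using $E_{k_0}\chi_N\le\alpha$,
\begin{align*}
0\le E_{k_0}|\chi^*-\chi_N|\,|Z-\ell|&=E_{k_0}(\chi^*-\chi_N)(Z-\ell)+o(1)\\
&\le\Phi(\tau_0-z)-E_{f,g}\chi_N+o(1).
\end{align*}
This proves the first claim. If the right side tends to zero, then $E_{k_0}|\chi^*-\chi_N|\to0$, because the limit of $Z$ has no atom at $\ell$. The likelihood ratio of $N$ observations from $k$ against $k_0$ has second moment $\{1+O(\nu^{-2})\}^N=O(1)$. The Cauchy--Schwarz inequality now gives the second claim.
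\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Apply Lemma~\ref{lem:complete} with $h^*=h$, and take the independent mechanism $\pi_X=p/f$, $\pi_Y=q/g$, with $0/0=0$. Let $\chi_N$ be the conditional expectation of $\psi_N$ given the complete data under this mechanism. It has level $\alpha$ under every common distribution, and $E_{f,g}\chi_N=E_{\theta_N}\psi_N$. Apply Lemma~\ref{lem:np}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

We use one result on empirical processes. Let $\cD$ be a countable class of sets of VC dimension at most $V$, and let $\hat\mu$ be the empirical measure of $n$ independent observations from any distribution $\mu$. Then, for $0<w\le1$,
\begin{equation}\label{eq:vc}
E\sup_{D\in\cD,\ \mu(D)\le w}n^{1/2}|\hat\mu(D)-\mu(D)|\le C_V\big[\{w\log(3/w)\}^{1/2}+n^{-1/2}\log(3/w)\big],
\end{equation}
where $C_V$ depends only on $V$. This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), combined with Theorem 2.6.4 of van der Vaart and Wellner (1996). By Lemma 2.6.17 of the latter, the VC dimension of $\cD_3$ is bounded in $N$. Treating ``missing'' as an extra point of the sample space, \eqref{eq:vc} also applies to $\hat P-P_\theta$ and $\hat Q-Q_\theta$ under the alternative $\theta$.

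\medskip\noindent\emph{Step 1: every pair that fits has the null distribution as its approximate envelope.}
Fix $\gamma>0$, and let $F=G=\mu$, where $\mu$ and the mechanism may depend arbitrarily on $N$. Let $\mathcal E$ be the event that $|\hat F-\mu|\le\varepsilon$ and $|\hat G-\mu|\le\varepsilon$ on all of $\cD_3$. By \eqref{eq:vc} with $w=1$, $\mathrm{pr}(\mathcal E^c)=O\{1/(\nu\varepsilon)\}\to0$ uniformly in $\mu$.

Suppose that $\mathcal E$ occurs and $\theta\in\Theta_N^0$ fits. For $B\in\cD_2$,
\begin{align*}
H_\theta(B)=P_\theta(B\cap A_\theta)+Q_\theta(B\setminus A_\theta)&\le\hat P(B\cap A_\theta)+\hat Q(B\setminus A_\theta)+2\varepsilon\\
&\le\hat F(B\cap A_\theta)+\hat G(B\setminus A_\theta)+2\varepsilon\le\mu(B)+4\varepsilon .
\end{align*}
Apply this to $B^c$. Since $H_\theta$ has mass at least one, we get $\mu(B)\le H_\theta(B)+4\varepsilon$. So $\theta$ belongs to the nonrandom set
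\[
\Theta(\mu)=\{\theta\in\Theta_N^0:\ |H_\theta(B)-\mu(B)|\le4\varepsilon\text{ for all }B\in\cD_2\}.
\]
If $\Theta(\mu)$ is empty, the test can reject only on $\mathcal E^c$. Assume from now on that it is not empty.

\medskip\noindent\emph{Step 2: the dominance sets in $\Theta(\mu)$ nearly coincide.}
Fix one member of $\Theta(\mu)$, with dominance set $A_*$. Every member has $e\le4\varepsilon$, by taking $B=\R^d$, and any two have envelopes within $8\varepsilon$ in the norm $\|\cdot\|$. Hence, for all $\theta\in\Theta(\mu)$,
\[
\mu(A_\theta\sd A_*)\le w_N=\omega_N(8\varepsilon)+4\varepsilon\to0 .
\]
Since $u_\theta=H_\theta(A_\theta)$, we also have $|u_\theta-\mu(A_*)|\le w_N+4\varepsilon$. Put $\sigma_*^2=\mu(A_*)\{1-\mu(A_*)\}$. Then $\sigma_\theta=\sigma_*+o(1)$ uniformly over $\Theta(\mu)$, and $\sigma_*$ is bounded away from zero by Condition~\ref{c:vc}. Apply \eqref{eq:vc} to both samples and to the sets $A_\theta\setminus A_*$ and $A_*\setminus A_\theta$. As $w_N\to0$ and $\nu w_N\to\infty$, this gives
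\[
\Gamma=\sup_{\theta\in\Theta(\mu)}\nu\big|(\hat F-\hat G)(A_\theta)-(\hat F-\hat G)(A_*)\big|=o_p(1).
\]

\medskip\noindent\emph{Step 3: size.}
If the test rejects and $\mathcal E$ occurs, then by \eqref{eq:T} and Steps 1 and 2,
\[
\nu(\hat F-\hat G)(A_*)>\sigma_*z+\gamma-\Gamma-o(1).
\]
This event concerns only the complete data, and $A_*$ is nonrandom. By the central limit theorem and $\sigma_*\le1/2$, its probability is at most $1-\Phi(z+2\gamma)+o(1)$. The sequence of distributions and mechanisms was arbitrary, so
\begin{equation}\label{eq:size}
\limsup_{N\to\infty}\ \sup_{\mu,\ \text{mechanisms}}\mathrm{pr}(\text{rejection})\le1-\Phi(z+2\gamma)<\alpha .
\end{equation}
Thus $\gamma_N\le\gamma$ for all large $N$, and so $\gamma_N\to0$.

\medskip\noindent\emph{Step 4: power.}
Take any sequence $\theta=\theta_N\in\Theta_N$. It suffices to consider subsequences along which $\tau\to\tau_0\in[0,\infty]$. By density and absolute continuity, there is $\theta'\in\Theta_N^0$ with
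\[
\|p_\theta-p_{\theta'}\|_1+\|q_\theta-q_{\theta'}\|_1\le\varepsilon/2,\qquad(P_\theta+Q_\theta)(A_\theta\sd A_{\theta'})\le N^{-2}.
\]
Then $\sigma_{\theta'}-\sigma_\theta\to0$. With probability tending to one, $\theta'$ fits, by \eqref{eq:vc}, and $T(A_{\theta'})=T(A_\theta)$. The power is therefore at least $\mathrm{pr}\{\nu T(A_\theta)>\sigma_\theta z+o(1)\}-o(1)$.

Now $T(A_\theta)+1$ is a sum of two independent binomial proportions, with success probabilities $u$ and $1-u+e$. If $\tau_0<\infty$, then $e\to0$ and $\nu\{T(A_\theta)-e\}/\sigma_\theta$ is asymptotically standard normal, so the lower bound tends to $\Phi(\tau_0-z)$. If $\tau_0=\infty$, then $\nu e\to\infty$ while $\nu T(A_\theta)$ has variance at most $1/4$, so the lower bound tends to one. \qed

\section{Proofs for Section 3.3}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:complete} to $\theta^j_N$ with $h^*=(1+e^j)\max_l\bar h^l$. This gives densities $f^j$ and $g^j$, and the density $k$ is the same for all $j$. The test $\chi=\psi_N^{\uparrow}$ has level $\alpha$ under every common distribution. Since $\theta^j_N$ arises from $(f^j,g^j)$ by deleting values,
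\begin{equation}\label{eq:dom}
E_{\theta^j_N}\psi_N\le E_{f^j,g^j}\chi\qquad(j=1,\dots,r).
\end{equation}

(i) Suppose that the conclusion fails. By \eqref{eq:dom} and Lemma~\ref{lem:np}, there is a subsequence along which $E_{f^j,g^j}\chi\to\Phi(\tau_0^j-z)$ for both $j=1$ and $j=2$. By the same lemma, $E_k|\chi-\ind\{S^j>z\}|\to0$ for both. Hence the events $\{S^1>z\}$ and $\{S^2>z\}$ differ with probability tending to zero under $k$.

Along a further subsequence, the joint law of $(\ind_{A^1},\ind_{A^2})$ under $k$ converges. Then $(S^1,S^2)$ converges to a standard bivariate normal vector with the same correlation as the limiting indicators. These indicators are nondegenerate, and they differ with positive probability because $\|k-h^1\|_1\to0$. So the correlation is less than one, and the two events differ with positive limiting probability. This is a contradiction.

(ii) We use the standard second-moment bound for a mixture (Ingster and Suslina, 2003). Let $Z_j$ be the likelihood ratio of $(f^j,g^j)$ against $(k,k)$. Then
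\[
E_kZ_jZ_l=\Big\{1+\int\Big(\frac{f^j}k-1\Big)\Big(\frac{f^l}k-1\Big)k\Big\}^n\Big\{1+\int\Big(\frac{g^j}k-1\Big)\Big(\frac{g^l}k-1\Big)k\Big\}^m .
\]
By \eqref{eq:scores}, with $u_0=1/2$ and $\delta=\tau_0/2$, each integral is $\nu^{-2}\{\tau_0^2/4+o(1)\}$ if $j=l$ and $o(\nu^{-2})$ otherwise. Also $N/\nu^2\to1/\{\lambda(1-\lambda)\}$. So the average $\bar Z$ of the $Z_j$ has variance tending to $4\Lambda(\tau_0)^2/r$. By \eqref{eq:dom},
\[
\min_jE_{\theta_N^j}\psi_N\le E_k\chi\bar Z\le\alpha+E_k(\bar Z-1)_+=\alpha+\tfrac12E_k|\bar Z-1|\le\alpha+\Lambda(\tau_0)r^{-1/2}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\theta_i\to\theta$ in $\Theta$, then $\ind_{A_{\theta_i}}\to\ind_{A_\theta}$ locally in measure, because $p_\theta\ne q_\theta$ almost everywhere. Hence $u_\theta$ and $H_\theta(A_\theta\sd A_{\theta'})$ are continuous, as are $e_\theta$ and $\|H_\theta-H_{\theta'}\|$. Condition~\ref{c:vc} follows by compactness.

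Assume (a). If the modulus did not tend to zero as $t\to0$, compactness would give two critical pairs with the same envelope and $H_\theta(A_\theta\sd A_{\theta'})>0$. So Condition~\ref{c:mod} holds, and Theorem~\ref{thm:upper} gives (b).

Now assume the last hypothesis, and suppose that (a) fails for critical pairs $\theta$ and $\theta'$. Their envelope is positive almost everywhere, so $H_\theta(A_\theta\sd A_{\theta'})>0$. The sequences $(1+1/\nu)\theta$ and $(1+1/\nu)\theta'$ are regular, lie in $\Theta$ for large $N$, and have equal envelopes. By Theorem~\ref{thm:lower}(i), (b) fails.
\end{proof}

\section{Proofs for Section 3.4}\label{sec:pfsmooth}

We locate kinks by comparing local averages, as is usual in change-point estimation (M\"uller, 1992).

\begin{lemma}\label{lem:kink}
Let $t>0$ and $b=(12t/\kappa)^{1/2}$, and suppose that $64Lb^{\beta-1}<\kappa$. Let $\theta\in\cS(\kappa)$.
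\begin{enumerate}
\item[(i)] Let $x$ be a zero of $p-q$. If a finite measure $M$ has a density that agrees on $[x-2b,x+2b]$ with a function $v$ satisfying $\|v\|_{(\beta)}\le L$, then $\|H-M\|>t$.
\item[(ii)] If $\tilde\theta\in\cS(\kappa)$ and $\|H-\tilde H\|\le t$, then $H(A\sd\tilde A)\le2JLb$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define the linear functional
\[
R(v)=b^{-2}\Big\{\int_{b<|y|\le2b}v(x+y)\,dy-\int_{|y|\le b}v(x+y)\,dy\Big\}.
\]
It vanishes on affine functions and equals $2$ on $|\cdot-x|$. If $|v(x+y)|\le L|y|^\beta$, then $|R(v)|\le16Lb^{\beta-1}$. A function of norm at most $L$ is within $L|y|^\beta$ of its tangent at $x$. Hence $|R(v)|\le16Lb^{\beta-1}$ for the function $v$ in the statement. Applying the same fact to $p$ and $q$ shows that $h(x+y)$ is within $L|y|^\beta$ of an affine function plus $|p'(x)-q'(x)|\,|y|/2$. Therefore
\[
R(h)-R(v)\ge\kappa-32Lb^{\beta-1}>\kappa/2=6t/b^2 .
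\]
On the other hand, $b^2\{R(h)-R(v)\}$ is a combination of four values of the distribution function of $H-M$, with coefficients $1,-2,2,-1$. So it is at most $6\|H-M\|$, which proves (i).

(ii) On an interval containing no zero of $\tilde p-\tilde q$, the envelope $\tilde h$ equals $\tilde p$ throughout or $\tilde q$ throughout. By (i), each zero of $p-q$ is therefore within $2b$ of a zero of $\tilde p-\tilde q$, and conversely.

If two zeros of $p-q$ were within $4b$ of each other, Rolle's theorem would give $\kappa\le2L(4b)^{\beta-1}\le8Lb^{\beta-1}$, which is false. The same holds for $\tilde p-\tilde q$. So being within $2b$ defines a bijection between the two sets of zeros.

Every zero is a sign change, and both differences are positive far to the left. Hence each point of $A\sd\tilde A$ lies in the closed interval between some zero and its partner. This set has length at most $2Jb$, and $h\le L$.
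\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
The dominance sets are unions of at most $J+1$ intervals, so Condition~\ref{c:vc} holds. Take $t=K/\nu$ in Lemma~\ref{lem:kink}. Then $b^{\beta-1}/\kappa_N$ has the order of $(\kappa_N^*/\kappa_N)^{(\beta+1)/2}$, which tends to zero, so the lemma applies for large $N$. Also $b\to0$, because $\nu\kappa_N\to\infty$. Hence $\omega_N(K/\nu)\le2JLb\to0$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
Choose $\eta=\eta_N$ with $\max(\kappa_N,1/\nu)\ll\eta\ll\kappa_N^*$. Then $\nu\eta^{(\beta+1)/(\beta-1)}\to0$, so we can choose $b=b_N$ with $\eta^{1/(\beta-1)}\ll b\ll(\nu\eta)^{-1/2}$. Thus
\begin{equation}\label{eq:rates}
\nu\eta\to\infty,\qquad b\to0,\qquad\eta b^{1-\beta}\to0,\qquad\nu\eta b^2\to0 .
\end{equation}
Let $\rho_b(y)=(y+b)^2/(4b)$ for $|y|\le b$, and $\rho_b(y)=\max(y,0)$ otherwise. This function is nondecreasing and satisfies $\rho_b(y)-\rho_b(-y)=y$. Its derivative takes values in $[0,1]$ and has Lipschitz constant $1/(2b)$.

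Fix any points $x_1<\dots<x_j$ with $1\le j\le J$. Let $w$ be an infinitely differentiable function that has simple zeros at these points and no others, is negative to the left of $x_1$, and satisfies $|w|=1$ outside a bounded interval. For $C\in[1,1+\tau_0/\nu]$, put
\[
p=C\phi\exp\{-\eta\rho_b(w)\},\qquad q=C\phi\exp\{-\eta\rho_b(-w)\}.
\]
We check that, for suitable $C$, this is a regular sequence in $\cS(\kappa_N)$ with $\tau=\tau_0$ and $\nu\|\bar h-\phi\|_1\to0$.

\emph{Dominance set.} Since $\log(p/q)=-\eta w$, we have $A=\{w<0\}$ and $u\to u_0=\int_A\phi$. We shall use only $u_0\in\{1/3,1/2\}$, so that $c\le u\le1-c$ for large $N$. At each zero, $|p'-q'|=\eta|w'|p$, which exceeds $\kappa_N$ for large $N$.

\emph{Envelope.} We have $h=C\phi\exp\{-\eta\rho_b(-|w|)\}$. The function $\rho_b(-|w|)$ is at most $b/4$ and vanishes outside $\{|w|<b\}$, a set of length $O(b)$. Hence $\|h/C-\phi\|_1=O(\eta b^2)=o(1/\nu)$, and so $\nu\|\bar h-\phi\|_1\to0$. At $C=1$ we have $\tau\le0$, and at $C=1+\tau_0/\nu$ we have $\tau\ge2\tau_0-o(1)$. By continuity, we can choose $C$ so that $\tau=\tau_0$.

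\emph{Masses.} We have $\int p=1-\eta\int\phi\max(w,0)+o(\eta)$, because $1/\nu=o(\eta)$. So $\int p<1$ for large $N$, and likewise $\int q<1$.

\emph{Smoothness.} The derivative $\rho_b'$ has $(\beta-1)$-H\"older constant at most $b^{1-\beta}$. Hence $\|\eta\rho_b(\pm w)\|_{(\beta)}=O(\eta b^{1-\beta})\to0$. The norm is submultiplicative up to a constant, so $\|p-\phi\|_{(\beta)}\to0$ and $\|q-\phi\|_{(\beta)}\to0$. Finally, $\|\phi\|_{(\beta)}\le\max(\sup\phi,\,2\sup|\phi'|,\,\sup|\phi''|)<1\le L$.

\emph{Regularity.} We have $|p-q|/h=1-\exp(-\eta|w|)$. For large $N$, this is at most $K/\nu$ only where $|w|\le2K/(\nu\eta)$. By \eqref{eq:rates}, the mass of that set tends to zero.

It remains to choose the points. First take a single point, at $0$ or at $\Phi^{-1}(1/3)$. Theorem~\ref{thm:lower}(i) shows that \eqref{eq:guar} is less than $\Phi(\tau_0-z)$.

Next let $W_1,\dots,W_J$ be the first $J$ nonconstant Walsh functions on $(0,1)$ (Walsh, 1923). They take the values $\pm1$, have mean zero and are pairwise orthogonal. The function $W_j$ equals $1$ near zero and changes sign $j$ times. Choose the points for the $j$th sequence so that $A^j=\{W_j\circ\Phi=1\}$ up to endpoints. These sets have standard normal probability $1/2$, and their pairwise intersections have probability $1/4$. Theorem~\ref{thm:lower}(ii) with $r=J$ gives the second bound.
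\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\Theta^i$ be the family $\cS(1/i)$ with $\beta=1+1/i$, $L=2^i$, $J=i$ and $c=1/(4i)$. For $\beta'\le\beta$ we have $\|v\|_{(\beta')}\le2\|v\|_{(\beta)}$. So the families $\Theta^i$ increase, and each fixed family $\cS(\kappa)$ lies in one of them. By Theorem~\ref{thm:smooth}(i), there are valid tests $\psi_N^i$ and integers $N_1<N_2<\cdots$ such that $E_\theta\psi^i_N\ge\Phi(\tau_\theta-z)-1/i$ on $\Theta^i$ for all $N\ge N_i$. Use $\psi_N^i$ when $N_i\le N<N_{i+1}$, and $\psi_N^1$ when $N<N_1$.
\end{proof}

\section{Proofs for Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
For a pair $\theta$, let $U$ be the distribution function of $\bar h$ and let $U^{-1}$ be its quantile function. Applying $U$ to the observed values almost surely preserves their order. The transformed values correspond to the pair on $(0,1)$ with components $(1+e)(p/h)\circ U^{-1}$ and $(1+e)(q/h)\circ U^{-1}$. A rank test has the same power at this pair as at $\theta$. The transformation preserves $e$, $u$, $\tau$ and regularity. It makes the normalised envelope uniform, and turns the dominance set into $\{t:U^{-1}(t)\in A\}$. Theorem~\ref{thm:lower} therefore applies to the transforms of any regular sequences.

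In (i), the transformed dominance sets are the intervals $(0,u^j/(1+e^j))$. Their symmetric difference has length tending to $|u_0^1-u_0^2|>0$, as required.

For (ii), fix $j\le J$ and take a function $w$ with $j$ zeros as in Section~\ref{sec:pfsmooth}. Put $p=v\phi$ and $q=v\phi\exp(w)$. Here $v$ is a small positive constant plus a nonnegative smooth bump, with compact support, in each of the $j+1$ open intervals cut out by the zeros of $w$. Choose the heights of the bumps so that the envelope gives these intervals masses equal to the lengths of the successive intervals on which $W_j$ is constant. The pair is then critical, both its masses are less than one, and its transformed dominance set is $\{W_j=1\}$ up to endpoints.

Multiply the pair by the factor $1+O(1/\nu)$ that makes $\tau=\tau_0$. The resulting $J$ sequences are regular. For large $N$ they lie in $\cS(\kappa)$ with $\beta=2$ and $c=1/4$, for some $L$ and $\kappa$ depending only on $J$. Apply Theorem~\ref{thm:lower}(ii) to their transforms.
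\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
We use the notation of Section~\ref{sec:pfupper}. Take nested finite partitions $\Pi_N$ of $\R$ that generate the Borel sets, with at most $1+\nu^{1/2}$ cells. Take also a countable $L^1$-dense subset $\mathcal V$ of the distributions whose densities satisfy $\|v\|_{(\beta)}\le L$. Define three events:
\begin{itemize}
\item $R_1$ is the event \eqref{eq:test};
\item $R_2$ is the event that $T(B)>\nu^{-1/2}$ for some union $B$ of cells of $\Pi_N$;
\item $R_3$ is the event that $|\hat P-M|\le\varepsilon$ on $\cD_3$ for some $M\in\mathcal V$.
\end{itemize}
By \eqref{eq:T} and Hoeffding's inequality, the null probability of $R_2$ is at most $2^{1+\nu^{1/2}}\exp(-2\nu)$ for every mechanism. So $R_2\cup\mathcal E^c$ has null probability at most some $\zeta_N\to0$. For large $N$, let $\psi_N=1$ on $R_1\cup R_2$, and $\psi_N=(1-\zeta_N/\alpha)\psi_N^\circ\ind_{R_3}$ elsewhere.

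On $\mathcal E\cap R_3$, some $M\in\mathcal V$ satisfies $M\le\mu+2\varepsilon$ on orthants and their complements, and hence $\|M-\mu\|\le2\varepsilon$. If also $\theta\in\Theta(\mu)$, then $\|H_\theta-M\|\le6\varepsilon$. The function $p_\theta-q_\theta$ has a zero, since $e_\theta\ge0$ and $u_\theta<1$. For large $N$ this contradicts Lemma~\ref{lem:kink}(i) with $t=6\varepsilon$, provided that $\nu\varepsilon\to\infty$ slowly enough for the hypothesis of that lemma to hold. We choose $\varepsilon$ in this way.

There are now two cases. If $\Theta(\mu)$ is empty, then $R_1$ cannot occur on $\mathcal E$, and the size is at most $\zeta_N+(1-\zeta_N/\alpha)\alpha=\alpha$. Otherwise $R_3$ cannot occur on $\mathcal E$, and by \eqref{eq:size} the size is at most $1-\Phi(z+2\gamma)+o(1)$, uniformly. So for each $\gamma>0$ the test is valid for all large $N$. Let $\gamma\to0$ slowly enough to keep validity, and use $\psi_N^\circ$ for the finitely many remaining $N$.

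Oracle power follows from Step 4 of Section~\ref{sec:pfupper}. For (i), approximate $A$ by a union $B$ of cells with $P(B)+Q(B^c)>1$. The law of large numbers then gives $\mathrm{pr}(R_2)\to1$. For (ii), \eqref{eq:vc} and $\nu\varepsilon\to\infty$ give $\mathrm{pr}(R_3)\to1$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item \'Alvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A. and Matr\'an, C. (2012). Similarity of samples and trimming. \emph{Bernoulli} 18, 606--634.
\item Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{Proc. 64th IEEE Symp. Foundations of Computer Science}.
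\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.
\item Choi, S., Hall, W. J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.} 24, 841--861.
\item Epstein, L. G., Kaido, H. and Seo, K. (2016). Robust confidence regions for incomplete models. \emph{Econometrica} 84, 1799--1838.
\item H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33, 1124--1147.
\item Hogg, R. V., Fisher, D. M. and Randles, R. H. (1975). A two-sample adaptive distribution-free test. \emph{J. Amer. Statist. Assoc.} 70, 656--661.
\item Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{J. Amer. Statist. Assoc.} 95, 77--84.
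\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\item Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610, revised version.
\item Lambert, D. (1985). Robust two-sample permutation tests. \emph{Ann. Statist.} 13, 606--625.
\item Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
\item M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. \emph{Ann. Statist.} 20, 737--761.
\item Rieder, H. (1981). Robustness of one- and two-sample rank tests against gross errors. \emph{Ann. Statist.} 9, 245--265.
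\item Saha, A. and Ramdas, A. (2026). Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Walsh, J. L. (1923). A closed set of normal orthogonal functions. \emph{Amer. J. Math.} 45, 5--24.
\item Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024a). On two-sample testing for data with arbitrarily missing values. arXiv:2403.15327.
\item Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024b). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.
\end{list}

\end{document}
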